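# Boosting-based Construction of BDDs Can Lose to Every Variable Ordering and Can Beat Them All

Claude

*Autonomous unpublished manuscript*

## Abstract

To verify a binary neural network, one can first convert each neuron, a linear threshold function, into a decision diagram. The size of an ordered diagram (OBDD) depends on its variable ordering. Tang, Hatano and Takimoto proposed a boosting algorithm that needs no ordering, and bounded its output size by a polynomial in the number $n$ of variables and the inverse margin $1/\rho$. This leaves open whether the margin is needed, and how the algorithm compares with choosing an ordering.

We construct a linear threshold function that has polynomial-size OBDDs under *every* ordering, on which the algorithm outputs a diagram of depth $2^{\Omega(\sqrt{n/\log^3 n})}$. On a second function, which has an OBDD of size $O(n)$, the output has width $2^{\Omega(n)}=(1/\rho)^{\Omega(1)}$. Both bounds hold for all tie-breaking among variables, under a regularity condition on the merging intervals that geometric spacing satisfies. Conversely, we give a function on which the output has size $O(n^2)$, while every OBDD and every sentential decision diagram has size $2^{\Omega(\sqrt n)}$. Our main tool is a padding that steers the algorithm from the whole cube to the solution set of a prescribed linear system.

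**Keywords:** Binary decision diagram · Boosting · Linear threshold function · Lower bound

## 1 Introduction

Compiling a neural network into a Boolean representation makes exact verification possible [4]. The first step converts each linear threshold function (LTF) into a binary decision diagram (BDD). Dynamic programming does this for a given variable ordering [3], but a poor ordering can be exponentially worse than a good one.

Tang, Hatano and Takimoto [1] avoid the choice by modifying the boosting algorithm of Mansour and McAllester [2]. Their algorithm, ABDD Boosting, splits all nodes of the current layer on one greedily chosen variable. It then merges nodes with similar fractions of positive inputs. On an LTF with margin $\rho$, its output has size $O(n\rho^{-4}(n+\ln(1/\rho)))$. In their experiments it was smaller than the best OBDD found from 100 random orderings.

One might hope to strengthen this to a bound free of the margin, or to a bound polynomial in the size of the best OBDD. The representation is no obstacle. The algorithm may read a variable many times, and every LTF has a polynomial-size diagram of this kind, since LTFs lie in $\mathrm{NC}^1$ [12]. A lower bound must therefore follow the choices that the algorithm makes.

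We show that neither strengthening holds. The output is not even polynomially bounded by the OBDD size under the *worst* ordering. We also show that the advantage observed in [1] can be superpolynomial. Table 1 summarizes the results.

**Table 1.** ABDD Boosting compared with OBDDs on LTFs. Theorems 7 and 8 assume regular nets (Definition 1).

| Result | Output of ABDD Boosting | OBDD size |
|---|---|---|
| [1], all LTFs | size $\mathrm{poly}(n,1/\rho)$ | |
| Theorem 7 | depth $2^{\Omega(\sqrt{n/\log^3 n})}$ | $n^{O(1)}$ for every ordering |
| Theorem 8 | width $2^{\Omega(n)}=(1/\rho)^{\Omega(1)}$ | $O(n)$ for some ordering |
| Theorem 9 | size $O(n^2)$ | $2^{\Omega(\sqrt n)}$ for every ordering |

Section 2 fixes notation. Section 3 describes the algorithm and our tools for steering it. Sections 4 and 5 give the examples, and Section 6 concludes. Proofs are in the Appendix.

**Related work.** Without merging, greedy splitting builds a smallest decision tree for every LTF, as shown by Fiat and Pechyony [8]. Blanc, Lange and Tan [9] proved exponential lower bounds for greedy trees on other monotone functions. We know of no earlier superpolynomial lower bound for the algorithm of [1] on an LTF.

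Hosaka et al. [5] found LTFs that need OBDDs of size $2^{\Omega(\sqrt n)}$ under every ordering. De Colnet [6] extended this to decomposable negation normal form (DNNF). We use their device of packing several equations into one threshold, and the exchange argument of [6]. The new part of Theorem 9 is that boosting succeeds on such a function.

Our counter follows the pattern of Vattani's lower bound for $k$-means [10], where large gadgets repeatedly reset smaller ones. Hiding a threshold by geometrically decreasing probabilities is a standard idea in lower bounds on weights; see, for example, [11].

## 2 Preliminaries

### 2.1 Linear Threshold Functions

Variables take values in $\{0,1\}$ and labels in $\{-1,+1\}$. We write $|t|$ for the number of ones in $t$, and set $\operatorname{sgn}0=+1$.

A *form* $L$ is an affine function with integer coefficients. Its norm $\|L\|$ is the sum of their absolute values, including the constant term. The LTF $\operatorname{sgn}L=\operatorname{sgn}(L+1/2)$ has margin at least $1/\|L\|$ in the sense of [1]. For forms $L_1,\dots,L_p$, let
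$$[L_1,\dots,L_p]=\sum_i L_i\prod_{l>i}(\|L_l\|+1).$$
This form vanishes exactly when all $L_i$ vanish. Otherwise it has the sign of the first nonzero $L_i$. Its norm is less than $\prod_i(\|L_i\|+1)$.

### 2.2 Definition of OBDD, ABDD and DNNF

An OBDD is a BDD whose paths read variables at most once and in a common order. An aligned BDD (ABDD) reads the same variable at all nodes of the same depth, and may read it again at other depths.

A DNNF is a circuit of AND and OR gates over literals, in which the subcircuits entering an AND gate share no variable. OBDDs and sentential decision diagrams (SDDs) convert to DNNFs of linear size.

### 2.3 Overview of Our Method

We first add long conjunctions and disjunctions to an LTF. They force the algorithm to discard every input that violates a given linear system, and to merge all solutions into one node. Next, we take two copies of the solution set with opposite labels. This makes the auxiliary variables of the system invisible to the splitting rule.

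We can then design a weighted sample almost freely. The splitting rule adds signed correlations over all nodes, so a useful variable is postponed when its correlations cancel. When it is finally read, the entropy drop is comparatively large and the merge is correspondingly coarse. This erases progress made at smaller scales, which must then be repeated.

## 3 Boosting

### 3.1 Problem Setting

As in [1, Corollary 1], the sample is the whole cube, the base hypotheses are the literals, and the precision is $2^{-n}$. We identify a node with the set of inputs reaching it. The *frontier* is the last layer of non-leaf nodes.

Let $P_u$ and $N_u$ be the masses of positive and negative inputs in node $u$ under the uniform distribution. Put $q_u=P_u/(P_u+N_u)$, and call $\theta_u=2q_u-1$ the *bias* of $u$. With $G(q)=2\sqrt{q(1-q)}$ and $\varphi(\theta)=\sqrt{1-\theta^2}$, the entropy of the frontier is
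$$H=\sum_u2\sqrt{P_uN_u}=\sum_u(P_u+N_u)\varphi(\theta_u).$$

Let $y$ denote the label. For a function $h$, put $\gamma_u(h)=\mathbb E[h\mid u,y=1]-\mathbb E[h\mid u,y=-1]$. Its *score* is
$$\Gamma(h)=\sum_u2\sqrt{P_uN_u}\,\gamma_u(h)=2\sum_u(P_u+N_u)\frac{\operatorname{Cov}_u(h,y)}{\varphi(\theta_u)}.\tag{1}$$
The score is linear in $h$ and vanishes on constants. For a variable $h$, the number $|\Gamma(h)|/H$ is the *edge* of its better literal in [1]. Scaling all masses by a common factor does not change edges.

ABDD Boosting repeats the following steps until the frontier is empty.

- **Split.** Choose a variable maximizing $|\Gamma|$ and split every frontier node on it. Ignore empty children, and send children with constant label to the leaves. Let $(1-\lambda)H$ be the resulting entropy.
- **Merge.** Take a $(\delta,\lambda/3)$-net with $\delta=\lambda H/6$. Merge the children whose values $q_u$ lie in the same interval.

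A $(\delta,\nu)$-net is a partition of $[0,1]$ into intervals such that $G(q')\le\max\{\delta,(1+\nu)G(q)\}$ whenever $q,q'$ share an interval. The algorithm uses nets with $O(\nu^{-1}\ln(1/\delta))$ intervals [2]. Their endpoints are not specified in [1], so we allow the following class.

**Definition 1 (Regular net).** A $(\delta,\nu)$-net is *regular* if:

1. $1/2$ is an endpoint, and the partitions of $[0,1/2)$ and $(1/2,1]$ are mirror images;
2. every endpoint $v\notin\{0,1\}$ has $G(v)\ge\delta/2$;
3. at most one endpoint $v>1/2$ has $G(v)>1-\nu/4$.

The natural construction lets $G(v)$ decrease geometrically with ratio $1+\nu$ on each side of $1/2$, stopping at the first value at most $\delta$. It is regular wherever the progression is anchored. Our lower bounds allow any regular net at each iteration, even one chosen with knowledge of the target.

### 3.2 Analyses

**Lemma 1** ([1, Lemmas 2 and 3]). *If the chosen variable has edge at least $\gamma$, then $\lambda\ge\gamma^2/2$, and the entropy after merging is at most $(1-\gamma^2/4)H$.*

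**Definition 2 (Padding).** Let $V_1,\dots,V_r,R$ be forms in *base variables* $x\in\{0,1\}^d$, and let $W\ge\max\{1,\|V_1\|,\dots,\|V_r\|\}$. Take blocks $t^1,\dots,t^{2r}$ of new variables. Odd blocks have length $m$ and even blocks have length $m'$, where $m,m'\ge2d+2\log_2W+8$. The *padded function* of $(V_1,\dots,V_r;R)$ is
$$f=\operatorname{sgn}\big[V_1,\ |t^1|-m,\ |t^2|,\ \dots,\ V_r,\ |t^{2r-1}|-m,\ |t^{2r}|,\ R\big].$$
An odd block is *neutral* if it is all ones, and an even block if it is all zeros.

Padding makes the algorithm treat the forms one at a time, whatever nets it uses.

**Lemma 2.** *On a padded function, the algorithm passes through stages $1,\dots,2r$, unless it stops earlier. In stage $i$ it reads only base variables and variables of $t^i$, each with edge at least $1/(4W)$. The stage ends when all of $t^i$ has been read.*

*No variable of $t^{2i-1}$ is read while the frontier contains an input with $V_i>0$. No variable of $t^{2i}$ is read while it contains an input with $V_i<0$.*

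With regular nets, the algorithm also forgets everything it has learned about the solutions.

**Lemma 3.** *Let $A=\{x:V(x)=0\}$ be nonempty and labeled by $\operatorname{sgn}R$. Suppose the two labels are equally frequent on $A$, and $|\gamma_A(x_j)|<1$ for every $j$. Let $f$ be the padded function of $(V,0;R)$ with*
$$m=2d+2\lceil\log_2W\rceil+8,\qquad m'=2(d+m+7).$$
*With regular nets, the frontier after stage 4 is the single node consisting of $A$ with all blocks neutral.*

**Definition 3 (Linear sample).** A *linear sample* is the Boolean solution set $B$ of equations $E_1=\dots=E_s=0$, given by forms in *visible* variables $a_1,\dots,a_p$ and further *hidden* variables. Its label is $y=\operatorname{sgn}R(a)$ for a form $R=R_0+\sum_jR_ja_j$ that does not vanish on $B$. We require that $y$ is not constant and that, under the uniform distribution on $B$,
$$\mathbb E\big[y\,\mathbf 1\{a_j=v\}\big]>0\quad\text{for all }j\text{ and }v\in\{0,1\}.\tag{2}$$

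A *run on $B$* starts from the single node $B$ and iterates as above, with two changes. It may split only on visible variables, and it merges by a regular $(\delta,\lambda/3)$-net for an arbitrary $\delta\le1/6$. The run is *proper* as long as the chosen scores are nonzero and all children have bias in $(0,1)$.

Given $B$, introduce variables $\sigma,\xi_j,c_j$ and set
$$V=[E_1,\dots,E_s,\ a_1+\sigma-\xi_1-2c_1,\ \dots,\ a_p+\sigma-\xi_p-2c_p],$$
$$R^*=R_0(1-2\sigma)+\sum_jR_j(a_j-2c_j).$$
Let $f_B$ be the padded function of $(V,0;R^*)$, with $W=\|V\|$ and the block lengths of Lemma 3. If $B$ has $d_0$ variables, then $f_B$ has $O(d_0+\log W)$ variables.

**Lemma 4.** *With regular nets, the algorithm on $f_B$ simulates a run on $B$ from some iteration onward, for as long as that run is proper. During the simulation, its frontier consists of two copies of the frontier of the run.*

## 4 Construction of Hard Threshold Functions

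### 4.1 A Function That Is Easy under Every Ordering

Fix $k\ge2$ and put
$$M=1000k,\qquad\varepsilon_j=M^{-j},\qquad\eta=M^{-2k},\qquad\eta_j=10^j\eta.$$
Note that $\eta_k\le\varepsilon_k/100$.

A *type* is a triple $\tau=(j,\ell,g)\in[k]\times\{1,2\}\times\{0,1\}$. The four types with a given $j$ form *gadget $j$*. The two with a given $(j,\ell)$ form a *pair*. Types have the following weights and biases.

| Type $\tau$ | Weight $\omega_\tau$ | Bias $\theta_\tau$ |
|---|---|---|
| $(j,\ell,1)$ | $1$ | $5\ell\varepsilon_j+3D_{j,\ell}$ |
| $(j,\ell,0)$ | $3$ | $5\ell\varepsilon_j-D_{j,\ell}$ |

Here $D_{j,1}=-\varepsilon_j$, and $D_{j,2}$ is the least integer multiple of $\eta$ for which
$$\zeta_j:=\frac{3D_{j,1}}{\varphi(5\varepsilon_j)}+\frac{3D_{j,2}}{\varphi(10\varepsilon_j)}\ge\eta_j.$$
Consecutive multiples change $\zeta_j$ by less than $4\eta$. Hence
$$\eta_j\le\zeta_j\le1.4\,\eta_j,\qquad0<D_{j,2}\le2\varepsilon_j,\qquad\varepsilon_j\le\theta_\tau\le16\varepsilon_j.\tag{3}$$

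Let $r_{j,\ell}$ be the indicator of the pair $(j,\ell)$. Let $w_j$ be the indicator of the two types of gadget $j$ with $g=1$.

**Lemma 5.** *There is a linear sample $B$, partitioned into types, whose visible variables are the $r_{j,\ell}$, the $w_j$, and some further "chain" variables, such that:*

1. *type $\tau$ has probability $\omega_\tau/(8k)$ and bias $\theta_\tau$;*
2. *$|\gamma_u(h)|\le\eta/(4k)$ for every chain variable $h$ and every nonempty union $u$ of types;*
3. *$f_B$ has $n=O(k^2\log^3k)$ variables, and an OBDD of size $n^{O(1)}$ under every ordering.*

When the two pairs of gadget $j$ are separate nodes, $w_j$ has score $\zeta_j$, and reading it gains entropy of order $\varepsilon_j^2/k$. The scores increase with $j$ while the gains decrease. This drives a counter.

**Lemma 6.** *Every run on this sample remains proper for at least $\frac12(3/2)^{k-1}$ iterations.*

Each iteration adds a layer. Lemmas 4, 5 and 6 therefore give our main theorem.

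**Theorem 7.** *For infinitely many $n$, there is an LTF of $n$ variables with an OBDD of size $n^{O(1)}$ under every ordering, on which ABDD Boosting with regular nets outputs a diagram of depth $2^{\Omega(\sqrt{n/\log^3n})}$.*

### 4.2 Dependence on the Margin

If we ask for only one good ordering, the gap is fully exponential.

**Theorem 8.** *For infinitely many $n$, there is an LTF of $n$ variables with margin $\rho\ge2^{-O(n)}$ and an OBDD of size $O(n)$, on which ABDD Boosting with regular nets outputs a diagram of width $2^{\Omega(n)}$. In particular, the width is $(1/\rho)^{\Omega(1)}$.*

Thus the bound of [1] cannot be improved to $2^{o(n)}(1/\rho)^{o(1)}$.

## 5 Separation from OBDDs and SDDs

Take a cubic graph on $k$ vertices in which at least $\alpha|Q|$ edges leave every set $Q$ of at most $k/2$ vertices. Such graphs exist for a fixed $\alpha>0$ and infinitely many $k$ [13].

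Use a variable $x_v$ for each vertex and two variables $a_e,b_e$ for each edge. For $e=uv$, put
$$V_e=x_u+x_v-a_e-b_e.$$
Let $f$ be the padded function of $((V_e)_e;0)$, with $d=4k$, $W=4$ and $m=m'=8k+12$. It has $n=\Theta(k^2)$ variables.

**Theorem 9.** *ABDD Boosting outputs a diagram of size $O(n^2)$ for $f$, whether or not its nets are regular. Every DNNF for $f$, and hence every OBDD and SDD, has size $2^{\Omega(\sqrt n)}$.*

So a small boosted diagram does not guarantee a small SDD in the verification pipeline of [1], even for a single neuron.

## 6 Conclusion

ABDD Boosting and ordered compilation are incomparable on linear threshold functions. Boosting can be superpolynomially worse than the worst ordering and superpolynomially better than the best. Its output size must in general depend polynomially on the inverse margin.

We have not determined the exact exponent of $1/\rho$, or whether Theorem 7 can be raised to $2^{\Omega(n)}$. Our proofs use the aligned splitting rule, so they also leave open the behavior of the original algorithm of [2].

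## 7 Appendix

### 7.1 Proof of Lemma 2

Let $z$ be a variable that has not been read. Call an input *pivotal* if flipping $z$ changes its label, and let $I$ be the mass of pivotal inputs in a node $u$. The node is closed under flipping $z$. Hence $I\le2\min(P_u,N_u)$ and
$$|\gamma_u(z)|\le\frac I4\Big(\frac1{P_u}+\frac1{N_u}\Big),\tag{4}$$
with equality if $z$ is constant on the positive pivotal inputs. Since $P_uN_u\ge I(P_u+N_u)/4$, the contribution of $u$ to $\Gamma(z)$ has absolute value at most $\sqrt{I(P_u+N_u)}$.

We use induction on the stages. At the start of stage $2i-1$, all frontier inputs have $V_1=\dots=V_{i-1}=0$. The earlier blocks are neutral, so their variables have score zero, and the other blocks are unread. Each node is thus a set $X_u$ of base assignments times a full cube of unread padding variables. Scale masses so that each $x\in X_u$ has mass 1.

Write $V=V_i$ and $t=t^{2i-1}$, and call $x$ *decided* if $V(x)>0$. On the frontier, positive inputs have $V\ge0$ and negative inputs have $V\le0$. An input with undecided $x$ is positive only if $t$ is neutral.

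*Phase 1: the frontier contains a decided $x$.* Every node has $\gamma_u(V)\ge0$.

Suppose $u$ contains a decided $x$. Then $P_u\ge1$. The node also contains a negative input, whose base assignment is undecided, so $N_u\ge1/2$. Its entropy is therefore at least 1. Undecided assignments contribute at most $2^{d-m}\le1$ to $P_u$, so $\gamma_u(V)\ge1/2$.

The other nodes have total entropy at most $2^{d+1-m/2}\le1/(8W)$. Hence $H\ge1$ and $\Gamma(V)\ge H/4$. By linearity, some base variable has
$$|\Gamma|\ge H/(4W)\ge1/(4W).$$

An unread padding variable is pivotal only if all other variables of $t$ equal 1. Thus $I\le2^{1-m}|X_u|$, and its absolute score is at most $2^{d+1-m/2}\le1/(8W)$. So a base variable is chosen.

*Phase 2: no decided $x$ remains.* Let $z$ be an unread variable of $t$. Every positive input is pivotal for $z$ and has $z=1$. So (4) holds with equality and $I=2P_u$, which gives $\gamma_u(z)\ge1/2$ in every node.

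Let $z'$ lie in a later block. Each node contains a positive input that is not pivotal for $z'$: take any positive input, and set a variable of $t^{2i}$ other than $z'$ to 1. By (4), $|\gamma_u(z')|<\gamma_u(z)$ in every node.

The chosen variable is therefore a base variable or an unread variable of $t$, and its edge is at least $1/2$. Reading $z\in t$ sends all children with $z=0$ to a leaf. By Lemma 1 the stage is finite, and it ends with $V\le0$ and $t$ neutral throughout the frontier.

Stage $2i$ is the same with the labels exchanged, $-V$ in place of $V$, and the complemented block $t^{2i}$ in place of $t$. If a later variable $z'$ exists, the required non-pivotal negative input comes from any negative input by setting a variable of $t^{2i+1}$ other than $z'$ to 0. The stage ends with $V=0$ and $t^{2i}$ neutral, which completes the induction. ∎

### 7.2 Proof of Lemma 3

Consider the first iteration after whose split $t^1$ is completely read and all remaining inputs have $x\in A$. By Lemma 2, the blocks $t^2,t^3,t^4$ are still unread. For each $x\in A$ with $t^1$ neutral, these blocks can produce either label. So no such input has reached a leaf.

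Measure mass in units of $2^{-d-m}$. We claim that $H\ge1$ before this split. If the iteration belongs to Phase 1 of stage 2, this was shown above. Otherwise it reads the last variable of $t^1$, and a node containing some $x\in A$ has $N_u\ge1$ and $P_u\ge1/2$.

After the split, every remaining child has $1-q_u\le2^{-m'}$, so
$$G(q_u)\le2^{1-m'/2}=2^{-d-m-6}.$$
The entropy is now at most $1/2$ in our units. In the original units, this gives $\delta\ge2^{-d-m}/12$, and so $G(q_u)<\delta/2$. By condition 2 of regularity, all remaining children lie in the last interval. They are merged into one node, whose set of base assignments is $A$.

It remains to show that no base variable is read before stage 4 ends. Suppose the frontier is a single node $u$ with base set $A$. Let $y_0$ be the label that forces the current block to be neutral, and let $\pi$ be its probability in $u$. For any variable $h$,
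$$|\gamma_u(h)|=\frac{|\mathbb E_u[h\mid y=y_0]-\mathbb E_u[h]|}{1-\pi}.$$
For an unread variable of the current block, the numerator is $1/2$.

The label depends on $x\in A$ only through $\operatorname{sgn}R(x)$. Given $y=y_0$, the law of $x$ is therefore a mixture of the uniform laws on the two equally large label classes of $A$. For a base variable, the numerator is thus at most $|\gamma_A(h)|/2<1/2$.

By Lemma 2, the algorithm reads the current block. Only the neutral child survives, so the frontier is again a single node with base set $A$. ∎

### 7.3 Proof of Lemma 4

The added equations say that $\xi_j=a_j\oplus\sigma$ and $c_j=a_j\sigma$. So $A=\{V=0\}$ consists of two copies of $B$, indexed by $\sigma$. On $A$ we have $R^*=(1-2\sigma)R$. The copies thus have opposite labels, and the labels are equally frequent on $A$.

Every variable of $B$ has $\gamma_A=0$. For the others,
$$\gamma_A(\sigma)=-\mathbb E_B[y],\qquad\gamma_A(\xi_j)=\mathbb E_B[(2a_j-1)y],\qquad\gamma_A(c_j)=\frac{\gamma_A(\sigma)-\gamma_A(\xi_j)}2.$$
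By (2), $\sigma$ has strictly the largest absolute value. This value is less than 1 because $y$ is not constant. So Lemma 3 applies, and the algorithm reaches the single node $A$ and then reads $\sigma$. The two children lie on opposite sides of $1/2$ and are not merged.

Now suppose the frontier consists of the two copies of each node of a run on $B$. The contributions of the copies cancel for every variable of $B$, and $\sigma$ is constant on each node. These variables have score zero. The variable $\xi_j$ has the same edge as $a_j$ has in the run, and $c_j$ has half that edge.

If some visible score is nonzero, the algorithm therefore reads $\xi_j$ for a maximizing $a_j$. This splits both copies as $a_j$ splits $B$, with the same $\lambda$. If all children in $B$ have bias in $(0,1)$, condition 1 of regularity keeps the copies apart and merges them identically. Finally, $\delta=\lambda H/6\le1/6$. ∎

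### 7.4 Proof of Lemma 5

*The chain.* Let $K=\lceil\log_2(4k/\eta)\rceil=O(k\log k)$. The chain variables are $h_i^{y,\kappa}$, for $0\le i\le K$, $y\in\{-1,+1\}$ and $\kappa\in\{1,2\}$. The *pattern* $(y,i,\kappa)$ has label $y$ and weight $2^{K-i}$. It sets exactly three chain variables to 1:

- $h_i^{y,\kappa}$, $h_{i-1}^{-y,1}$ and $h_{i-1}^{-y,2}$, if $i\ge1$;
- $h_0^{y,\kappa}$, $h_K^{+1,\kappa}$ and $h_K^{-1,\kappa}$, if $i=0$.

Let $R=\sum_{i,y,\kappa}y\,3^ih_i^{y,\kappa}$. On this pattern $R$ equals $y\,3^{i-1}$ if $i\ge1$, and $y$ if $i=0$. So its sign is the label.

The patterns of each label have total weight $2^{K+2}-2$. For $i<K$, those setting $h_i^{y,\kappa}$ to 1 have weight $2^{K-i}$ under either label. For $i=K$, the two weights are $2^K+1$ and $2^K$.

*The equations.* We use two lists of weighted items. The first contains each $(\tau,y)$, with label $y$ and integer weight $\omega_\tau(1+y\theta_\tau)/\eta$. The second contains the patterns. There are $O(K)$ items, each of weight at most $2^K$.

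Write each weight greedily as a sum of binomial coefficients $\binom{2K}{i}$ with $0\le i\le K$. The coefficient with $i=K$ is used at most once, and each other one at most $2K/(i+1)$ times. So each sum has $O(K\log K)$ terms.

Introduce a hidden *selector* variable for each term, and let $e,e'$ be the selector vectors of the two lists. Add hidden vectors $z,z'\in\{0,1\}^{2K}$. Impose the following equations, in this order:

1. $|e|=1$ and $|e'|=1$;
2. the two selected items have the same label;
3. $|z|$ and $|z'|$ equal the lower indices of the two selected binomial coefficients;
4. each visible variable, in order of its index, has the value prescribed by the selected type or pattern.

All of these are linear, because any attribute of a selected term is a linear function of the selectors.

For two items with the same label, the number of solutions selecting them is the product of their weights. This proves claim 1. It also shows that the pattern is independent of the type given the label. Hence $|\gamma_u(h)|\le2^{-K}\le\eta/(4k)$ for chain variables, which is claim 2.

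We next check (2). It holds for $r_{j,\ell}$ and $w_j$ because all type biases are positive. It holds for chain variables with $i<K$ because they are nonconstant and independent of the label. For $i=K$, each value has probability at least $1/4$ under either label. The expectation in (2) is then at least $\varepsilon_k/4-2^{-K}>0$.

*Size.* There are $O(K^2\log K)$ variables and $O(K)$ equations, each of norm $K^{O(1)}$. Thus $\log W=O(K\log K)$ and $n=O(k^2\log^3k)$.

*OBDDs.* Divide the variables of $f_B$ into the twelve groups $e,e',z,z',a,\sigma,\xi,c,t^1,\dots,t^4$. For each group, record its number of ones, the six smallest indices holding a one, and the six smallest holding a zero. If there are fewer than six, record all of them. This record takes $n^{O(1)}$ values and can be updated as variables arrive in any order. We show that it determines $f_B$.

If an equation in item 1 fails, the counts give the sign of $V$. Otherwise the record identifies both selectors, so items 2 and 3 can be evaluated.

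The remaining equations compare $a$, and then $(\xi,c)$, position by position with vectors determined by the selectors and $\sigma$. Each of these target vectors has at most five ones or at most five zeros. The record therefore determines each of $a,\xi,c$ up to and including its first disagreement with its target. This identifies the first violated equation and its sign.

If no equation is violated, the record determines $R^*$, and the counts of the padding blocks then give $f_B$. This proves claim 3. ∎

### 7.5 Proof of Lemma 6

Suppose all nodes are unions of types, as they are initially. Call a gadget *intact* if each of its pairs lies within one node. Initially all gadgets are intact. Gadget $j$ can cease to be intact only when $w_j$ or a chain variable is read.

Scale masses so that type $\tau$ has mass $\omega_\tau/2$. The total mass is then $4k$, so chain variables have absolute score at most $\eta$. Let $u(\tau)$ be the node containing $\tau$. For the other visible variables, (1) gives
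$$\Gamma(h)=\sum_{\tau:\,h(\tau)=1}\omega_\tau\,\frac{\theta_\tau-\theta_{u(\tau)}}{\varphi(\theta_{u(\tau)})}.\tag{5}$$
All biases lie in $(0,0.016]$. On this range, $1/\varphi$ is 1-Lipschitz and lies in $[1,1.01]$. Let $S$ be the largest absolute score of a visible variable.

*Step 1: the order of choices.* Let gadget $j$ be intact, and let $b_\ell$ be the bias of the node containing its pair $\ell$. By (5),
$$\Gamma(r_{j,\ell})=\frac{4(5\ell\varepsilon_j-b_\ell)}{\varphi(b_\ell)},\qquad\Gamma(w_j)=\frac{\Gamma(r_{j,1})+\Gamma(r_{j,2})}4+\sum_{\ell}\frac{3D_{j,\ell}}{\varphi(b_\ell)}.$$
Therefore
$$|b_\ell-5\ell\varepsilon_j|\le S/4,\qquad|\Gamma(w_j)-\zeta_j|\le S/2+9\varepsilon_jS/4\le0.6\,S.\tag{6}$$
It follows that $\zeta_j\le1.6\,S$, and so
$$S>\eta_j/2\quad\text{whenever gadget }j\text{ is intact.}\tag{7}$$
In particular, $S>\eta$ while any gadget is intact. During that time no chain variable is chosen, nodes remain unions of types, and the run is proper.

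Say that gadget $j$ *fires* if it is intact and $w_j$ is chosen. In that case (6) gives $S\le\zeta_j+0.6\,S$, so by (3),
$$S\le3.5\,\eta_j\le\varepsilon_k.\tag{8}$$
Since $3.5\,\eta_j<\eta_{j+1}/2$, inequality (7) shows that no gadget $l>j$ is intact when $j$ fires.

*Step 2: firing resets smaller gadgets.* Suppose $j$ fires. Let $\tau$ be any type of any gadget $l$. All biases are positive and $\tau$ has probability at least $1/(8k)$, so $\theta_{u(\tau)}\ge\varepsilon_l/(8k)$. Applying (5) and (8) to the pair containing $\tau$ gives
$$\theta_{u(\tau)}\le1.01\cdot40\,\varepsilon_l+S\le42\,\varepsilon_l.$$
So every node meeting gadget $l$ has bias in
$$J_l=[\varepsilon_l/(8k),\ 42\,\varepsilon_l].$$
These intervals are disjoint because $M=1000k$. Hence no node meets two gadgets. By (6) and (8), the two pairs of gadget $j$ lie in different nodes, so each pair is itself a node.

The split isolates the type $(j,1,1)$. It has probability $1/(8k)$, and its bias differs from its parent's by $3\varepsilon_j$. Since $\varphi''\le-1$ and $\varphi\le1$,
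$$\lambda\ge\frac1{8k}\cdot\frac{(3\varepsilon_j)^2}2\ge\frac{\varepsilon_j^2}{2k}.$$
Put $\nu=\lambda/3$. For $l>j$ and $\theta\in J_l$,
$$1-\varphi(\theta)\le\theta^2\le(42\varepsilon_j/M)^2<\frac{\varepsilon_j^2}{24k}\le\frac\nu4.$$
By condition 3 of regularity, at most one $J_l$ with $l>j$ contains the bias of a net endpoint. The split does not change the nodes of these gadgets. Therefore, for all but at most one $l>j$, the nodes of gadget $l$ are merged together, and it becomes intact.

*Step 3: counting.* Let
$$\Phi=\sum_{j\text{ intact}}(3/2)^{k-j}.$$
Only a firing can decrease $\Phi$. When $j=k$ fires, the decrease is at most 1. When $j<k$ fires, $\Phi$ loses at most $(3/2)^{k-j}$. By Steps 1 and 2, it gains at least
$$\sum_{l=j+2}^k(3/2)^{k-l}=2(3/2)^{k-j-1}-2\ge(3/2)^{k-j}-2.$$
So $\Phi$ decreases by at most 2 per iteration. Initially $\Phi\ge(3/2)^{k-1}$, and the run continues and is proper while $\Phi>0$. ∎

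### 7.6 Proof of Theorem 8

*The sample.* Let $L=2^k$ and $K=2k+7$. Take binary numbers $X,Y,Z,U$ with $K$, $K+1$, $k$ and $k+3$ bits, respectively. Only the bits of $U$ are hidden. Define $B$ by the single equation $X+U-Y=0$, and let
$$R=2(Y-X+Z-2L)+1.$$
On $B$, the numbers $X,U,Z$ are independent and uniform. The label is positive exactly when $U+Z\ge2L$, so
$$\mathbb E[y\mid Z]=\frac12+\frac Z{4L}\in\Big[\frac12,\frac34\Big).$$

Each bit of $X$, and each of the low $K$ bits of $Y$, is uniform and independent of $(U,Z)$. Given $(U,Z)$, the top bit of $Y$ equals 1 with probability $U/2^K<2^{-k-4}$.

Condition (2) is immediate except for this top bit. For it, the two expectations are $\mathbb E[yU]/2^K$ and at least $1/2-2^{-k-4}$. The first is positive because $\mathbb E[y\mid U]$ is nondecreasing in $U$ and has positive mean.

*The run.* We claim that every run on $B$ begins by reading $Z$ from the most significant bit, without merging. Suppose the nodes correspond to the prefixes of $Z$ of some length.

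An unread bit of weight $2^i$ has $\gamma_u=2^{i-k-3}/(1-\theta_u^2)$ in each node. The top bit of $Y$ has $|\gamma_u|<2^{-k-4}$, and all other visible variables have $\gamma_u=0$. So the heaviest unread bit of $Z$ is chosen.

Let its weight be $2^i$, and put $\Delta=2^i/(4L)$. A node of bias $\theta$ splits evenly into children of biases $\theta\pm\Delta/2$. Any two children differ in bias by at least $\Delta$. On $[1/2,3/4]$ we have
$$\max|\varphi''|/\min\varphi=(16/7)^2<8,\qquad-(\ln\varphi)'\ge2/3,\qquad\varphi>1/6\ge\delta.$$
Hence $\lambda\le\Delta^2$, while the $\varphi$-values of two children have ratio at least $1+2\Delta/3>1+\lambda/3$. No merge is possible.

The run is therefore proper for $k$ iterations and reaches $2^k$ nodes. By Lemma 4, the output on $f_B$ has width at least $2^k$.

*Size and margin.* The forms $V$ and $R^*$ have norm $2^{O(k)}$. So $n=\Theta(k)$, and $f_B$ is the sign of a form of norm $2^{O(k)}$. This gives $\rho\ge2^{-O(n)}$.

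For the OBDD, number the visible variables by increasing bit position. Read $\sigma$, then the other base variables by increasing bit position with each triple $(a_j,\xi_j,c_j)$ together, and finally the padding.

The signs of $X+U-Y$ and $R$, and whether they vanish, can be computed from bounded carries and flags. Constantly many further states record the sign of the first nonzero $a_j+\sigma-\xi_j-2c_j$, and which blocks are neutral. The form $R^*$ matters only when $V=0$, and then it equals $(1-2\sigma)R$. So the OBDD has constant width. ∎

### 7.7 Proof of Theorem 9

*Upper bound.* Since $R=0$, the frontier is empty by the end of the last stage. By Lemma 2, every iteration has edge at least $1/16$. A nonempty frontier has $H\ge2^{1-n}$, so Lemma 1 bounds the depth by $O(n)$. Also $\lambda=\Omega(1)$ and $\delta=\Omega(2^{-n})$, so each net has $O(n)$ intervals. The size is $O(n^2)$.

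*Lower bound.* Fixing variables does not increase DNNF size. Fix all blocks to be neutral, which leaves $g=\operatorname{sgn}[(V_e)_e]$ on $4k$ variables.

We use the following theorem of [7]; see also [6, Theorem 2]. If $g$ has a DNNF of size $s$, then $g^{-1}(+1)$ is a union of at most $s$ rectangles. Each rectangle is a product set for its own bipartition of the variables, with at least a third of the variables on each side.

Choose the vertex variables uniformly at random, and set $a_e=x_u\wedge x_v$ and $b_e=x_u\vee x_v$ for $e=uv$. Call the result a *tie*. Every $V_e$ vanishes on a tie, so $g=+1$ there. It suffices to show that each rectangle contains a random tie with probability $2^{-\Omega(k)}$.

Fix a rectangle. Choose a side $T$ of its partition whose set $Q$ of vertex variables has size at most $k/2$. Call an edge *split* if its four variables are not all on one side, and let $C$ be the number of split edges.

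Expansion gives $C\ge\alpha|Q|$. Each edge variable in $T$ belongs to a split edge or to one of the at most $3|Q|/2$ edges inside $Q$. Hence
$$4k/3\le|T|\le4|Q|+2C\le(4/\alpha+2)C.$$
Since the graph is cubic, the split edges contain a matching of size at least $C/5=\Omega(k)$.

Let $V_e^T$ be the part of $V_e$ on variables in $T$. All ties in the rectangle have the same vector $(V_e^T)_e$. Otherwise, exchanging the $T$-parts of two of them gives two points of the rectangle with opposite nonzero vectors $(V_e)_e$, and one of these has $g=-1$.

For a split edge, $V_e^T$ is a proper nonempty subsum of
$$x_u+x_v-(x_u\wedge x_v)-(x_u\vee x_v).$$
Evaluating at the four values of $(x_u,x_v)$ shows that no such subsum is constant. It therefore takes any prescribed value with probability at most $3/4$. These events are independent along the matching, so the rectangle has probability at most $(3/4)^{C/5}$. Thus $s\ge2^{\Omega(k)}=2^{\Omega(\sqrt n)}$. ∎
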